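# Sparse learning on the simplex from paired samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture of $k$ out of $p$ known distributions is a cardinality-constrained problem on the simplex. It is NP-hard, and existing efficient methods either assume a well-conditioned dictionary or return many more than $k$ components. We show that neither concession is needed when samples come in pairs that share a component. For every dictionary, a polynomial-time algorithm returns at most $k$ components with $\ell_1$ error $\varepsilon$ from $\tilde O(\min\{k/\varepsilon^6,\,k^3/\varepsilon^4\})$ pairs. With $1.01k$ components it needs $\tilde O(k/\varepsilon^4)$ pairs, and both exponents are optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For Gaussian kernels with given centers, in any dimension, ordinary samples suffice.

## 1. Introduction

Let $q_1,\dots,q_p$ be known probability distributions, called the *dictionary*. Write $\Sigma_k$ for the vectors in $\mathbb R^p$ with at most $k$ nonzero entries, $\Delta^+$ for the probability simplex, and $f_\beta=\sum_a\beta_aq_a$. This paper is about two estimation problems.

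**Problem 1 (Singles).** Given independent samples from $f=f_{\beta^\star}$, where $\beta^\star\in\Sigma_k\cap\Delta^+$ is unknown, find
$$\hat\beta\in\Sigma_k\cap\Delta^+\quad\text{with}\quad\|f_{\hat\beta}-f\|_1\le\varepsilon .$$

**Problem 2 (Pairs).** Do the same when each observation consists of two independent points from one hidden component $a\sim\beta^\star$. An observation then has law $F=\sum_a\beta^\star_a\,q_a\otimes q_a$.

*Problem 1 is NP-hard. We show that Problem 2 can be solved in polynomial time for every dictionary, from a number of pairs that is nearly linear in $k$.*

The $\ell_1$ norm is constant on the simplex, so it cannot promote sparsity there. Kyrillidis, Becker, Cevher and Koch (2013) therefore worked with the non-convex constraint directly. They proved that a greedy rule, GSSP, projects exactly onto $\Sigma_k\cap\Delta^+$, and they used it in projected gradient descent. The guarantee for that method needs the restricted isometry property, which fails in their own density learning example of a thousand overlapping kernels.

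We replace that property by a condition on how the data are collected. Pairs are available whenever a source is observed twice, as with two words of a single-topic document or two outputs of an unidentified generative model. Our results are as follows.

- **Exact sparsity.** With at most $k$ components, $\tilde O(\min\{k/\varepsilon^6,k^3/\varepsilon^4\})$ pairs suffice (Corollary 1). The bound does not depend on the size of the sample space, the smallest weight, or any condition number.
- **The optimal polynomial-time rate.** With $(1+\gamma)k$ components, for any fixed $\gamma>0$, $\tilde O(k/\varepsilon^4)$ pairs suffice (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, neither exponent can be lowered, even with $O(k)$ components and groups of any fixed size (Theorem 3). In exponential time, $\tilde O(k/\varepsilon^2)$ samples suffice, by minimum-distance estimation over a net (Devroye & Lugosi, 2001).
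- **Kernel densities.** For Gaussian kernels with arbitrary given centers, Problem 1 itself can be solved in polynomial time (Theorem 4).

The closest work on arbitrary dictionaries is by Bhaskara, Suresh and Zadimoghaddam (2015). They use only the law of single points, return $O(k/\varepsilon^3)$ components, and relate the excess to set cover. Penalized estimators such as SPADES (Bunea et al., 2010) need coherence conditions for their sparsity guarantees. Grouped samples have mostly been used to identify *unknown* components, which takes groups of size $2k-1$ in general (Rabani et al., 2014). That paper and Li et al. (2015) use pairs to find a subspace, at a sample cost that grows with the alphabet. We know of no earlier efficient method that returns $k$, or even $O(k)$, elements of an arbitrary dictionary, with or without pairs.

Several ingredients have precedents. Selecting dictionary elements from the range of a second-moment matrix is the idea of MUSIC (Schmidt, 1986), whose recovery guarantees assume independence conditions on the dictionary. Hayakawa et al. (2022) combine a spectral tail bound with Carathéodory's theorem for kernel quadrature. Blanc et al. (2025) derive other sample-time tradeoffs from NP-hardness. Further tools are credited where they appear.

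**Notation:** We write $\mathcal S^\star=\operatorname{supp}(\beta^\star)$ and assume $k\le p$. The standard inner product is $\langle\cdot,\cdot\rangle$ and $|\cdot|$ is the Euclidean norm. For a matrix, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm. The notation $\tilde O$ hides powers of $\log(p/\varepsilon)$.

## 2. Preliminaries

**Basic definitions:** Until Section 5.3, the sample space is $\{1,\dots,N\}$ and the dictionary is an $N\times p$ matrix $Q$. We allow misspecification: the $n$ pairs $(X,X')$ are drawn independently from a law $P$ with $\|P-F\|_1\le\delta$, where $\delta$ is known. Linear programs, convex quadratic programs and symmetric eigenproblems are treated as exact polynomial-time primitives.

With $C_0$ a sufficiently large absolute constant, set
$$L=\lceil\log_2(4pn)\rceil,\qquad n_0=\Big\lfloor\frac n{L^2+2}\Big\rfloor,\qquad m=1536k,$$
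$$\xi=\sqrt{k/n}+k\delta,\qquad \lambda=C_0\big(\sqrt{kL/n_0}+k\delta\big).$$
The data are split into $L^2+2$ batches of $n_0$ pairs. If $n_0=0$ or $\lambda>1$, the error bound in Theorem 2 exceeds $2$ and is trivial. We assume otherwise, so that $m/n\le\lambda=O(L^{3/2}\xi)$.

For a positive vector $g\in\mathbb R^N$, let $\langle r,r'\rangle_g=\sum_xr(x)r'(x)/g(x)$, with norm $\|\cdot\|_g$. By Cauchy–Schwarz,
$$\|r\|_1\le\|g\|_1^{1/2}\,\|r\|_g.\tag{1}$$

**Definition 2.1 (Distance and test).** For a subspace $U\subseteq\mathbb R^N$, a positive vector $g$ and $B>0$, let
$$\sigma(b)=\min\big\{\|r\|_g^2+2B\|e\|_1:\ b=u+r+e,\ u\in U\big\}.$$
The *test* of $b$ is the function $h=r/g$, where $r$ is taken from a minimizer.

**Lemma 1.** *The test satisfies $h\perp U$, $\|h\|_\infty\le B$ and $\langle h,b\rangle\ge\sigma(b)/2$. Also $\sigma(b/2)\le\sigma(b)/2$, and $\sigma(b)$ does not increase when $U$ grows, $g$ grows, or $B$ decreases.*

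*Proof.* Optimality in $u$ gives $h\perp U$. Optimality in $e$ gives $\|h\|_\infty\le B$ and $\langle h,e\rangle=B\|e\|_1$. Hence $\langle h,b\rangle=\|r\|_g^2+B\|e\|_1\ge\sigma(b)/2$. The other claims follow by halving or reusing a minimizer. ∎

We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). Take $n_0$ independent copies of a variable $Z$ with $|Z|\le R$, and let $\bar Z$ and $\overline{Z^2}$ be the empirical means of $Z$ and $Z^2$. With probability at least $1-3e^{-t}$,
$$|\bar Z-\mathbb EZ|\le\sqrt{2t\,\overline{Z^2}/n_0}+6Rt/n_0.\tag{2}$$

**Guarantees of a dense estimator:** We also need a pilot estimate of $f$, with no sparsity requirement. We use the Soft-Bayes update of Orseau et al. (2017) on the first points $X_1,\dots,X_{n_0}$ of one batch. Start from the uniform vector $\nu^1\in\Delta^+$, put $\eta=\sqrt{L/(kn_0)}$, and iterate
$$f_t=Q\nu^t,\qquad y_{ta}=q_a(X_t)/f_t(X_t),\qquad \nu^{t+1}_a\propto\nu^t_a(1+\eta y_{ta}),$$
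with $0/0=0$. Let $\hat f$ be the average of $f_1,\dots,f_{n_0}$.

**Lemma 2.** *With probability at least $0.99$, $\|\hat f-f\|_1\le\sqrt\lambda$.*

*Proof.* Each normalizing constant is at most $1+\eta$, and the final weights are at most $1$. So $\sum_t\ln(1+\eta y_{ta})\le\ln p+n_0\eta$ for every $a$.

Let $y_t=f(X_t)/f_t(X_t)=\sum_a\beta^\star_ay_{ta}$ and $w_t=\eta\max_{a\in\mathcal S^\star}y_{ta}$. Since $\ln(1+w)\ge w/(1+w)$,
$$\sum_{a\in\mathcal S^\star}\Big(\frac{\beta^\star_a}\eta+3\Big)\ln(1+\eta y_{ta})\ge\frac{y_t+3w_t}{1+w_t}\ge\min(y_t,3).$$
Summing over $t$ gives
$$\frac1{n_0}\sum_t\min(y_t,3)\le\Big(\frac1\eta+3k\Big)\Big(\frac{\ln p}{n_0}+\eta\Big)\le1+4\sqrt{\frac{kL}{n_0}}+\frac{3kL}{n_0}.$$
Pointwise, $f\min(f/f_t,3)-2f+f_t\ge(f-f_t)^2/(f+f_t)$. Sum this over the alphabet and apply Cauchy–Schwarz. It follows that, given the past, $\min(y_t,3)$ has mean at least $1+\frac12\|f-f_t\|_1^2-3\delta$. By convexity, $\mathbb E\|\hat f-f\|_1^2\le\lambda/100$ when $C_0$ is large. Markov's inequality finishes the proof. ∎

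## 3. Underlying rank problem

Pairs help because they turn the cardinality constraint into a rank constraint. The effect is easiest to see with exact data.

**Remark 1.** Suppose that $F$, and hence its marginal $f$, is known. The range $V$ of $F$ has dimension at most $k$ and contains $q_a$ for every $a\in\mathcal S^\star$. So the polytope
$$\{\nu\ge0:\ Q\nu=f,\ \ \nu_a=0\text{ whenever }q_a\notin V\}$$
is nonempty. It lies in $\Delta^+$ because the columns of $Q$ sum to one. A vertex uses linearly independent columns, all in $V$, so every vertex is $k$-sparse. It need not equal $\beta^\star$.

With samples, this argument meets three obstacles. The nonzero eigenvalues of $F$ can be arbitrarily small, so its range cannot be recovered. The alphabet can be far larger than $n$, so the empirical version of $F$ is not close to $F$. Finally, the error is measured in $\ell_1$, whereas spectral methods need a Euclidean norm.

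We therefore build a subspace and a Euclidean norm together, using a limited number of tests. The information in a test $h$ is the inequality
$$h^TFh=\sum_i\beta^\star_i\langle h,q_i\rangle^2\ \ge\ \beta^\star_a\langle h,q_a\rangle^2,\tag{3}$$
familiar from Capon's (1969) spectral estimator. Its left side is the mean of $h(X)h(X')$ under $F$. All terms of the sum are nonnegative, so the other components cannot mask component $a$, however coherent the dictionary is.

## 4. Sparse fitting on $\Delta^+$

Algorithm 1, the greedy subspace selector (GSS), finds a subspace of dimension $\tilde O(k)$ that nearly contains the true components. It maintains upper bounds $c_a$ on the weights $\beta^\star_a$. Throughout, $b_a=\sqrt{c_a}\,q_a$, and $h_a$ is the current test of $b_a$. We write $\operatorname{avg}$ for the average over $a$ in the active set $\mathcal A$.

**Algorithm 1 (GSS)**

1. *Initialize.* Set $U=\{0\}$, $g\equiv1/N$, and $c_a=1$ for all $a$.
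2. For each level $\tau=m,m/2,m/4,\dots$ with $\tau\ge\lambda$, set $B=\sqrt{m\tau}$. While $\mathcal A=\{a:\sigma(b_a)>\tau\}$ is nonempty, fix $\mathcal A$ and perform one *round*:
   - *Grow.* Apply the following moves, recomputing the tests after each, until neither applies.
     - (G1) If $\operatorname{avg}h_a(x)^2>\tau$ for some $x$, double $g(x)$.
     - (G2) If $\operatorname{avg}\langle h_a,u\rangle^2>\tau/m$ for some $u$ with $\|u\|_g=1$, add $u$ to $U$.
   - *Test.* On a fresh batch, evaluate $Z_a=h_a(X)h_a(X')$ for each $a\in\mathcal A$.
   - *Shrink.* Divide $c_a$ by $4$ if $\sigma(b_a)>\tau$, $\ \overline{Z_a^2}\le4m\tau^2$ and $\bar Z_a\le\tau^2/32$.
3. *Return* $U$, $g$, and decompositions $q_a=u_a+r_a+e_a$, obtained by dividing a minimizer for $b_a$ at the last level by $\sqrt{c_a}$.

Move (G2) is a top-eigenvector computation.

Algorithm 2, simplex fitting and rounding (SFR), takes this output and a target sparsity $K\ge k$. Let $D=\dim U$. For a $\langle\cdot,\cdot\rangle_g$-orthonormal basis $u^1,\dots,u^D$ of $U$, define $\Phi(x)=(u^j(x)/g(x))_{j\le D}$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_g$-orthogonal projection onto $U$. We identify $U$ with $\mathbb R^D$ through this basis, so that $\Pi q=\sum_xq(x)\Phi(x)$.

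**Algorithm 2 (SFR)**

1. *Flatten.* While $|\Phi(x)|^2>D$ for some $x$, double $g(x)$ and recompute $\Phi$.
2. *Reduce the rank.* On a fresh batch, let $\hat\Gamma$ be the symmetrized empirical mean of $\Phi(X)\Phi(X')^T$. Let $V\subseteq U$ be spanned by its top $\min(k,D)$ eigenvectors. Let $v_a$ be the projection of $\Pi q_a$ onto $V$, and put $\rho_a=q_a-v_a-e_a$.
3. *Fit.* Compute $\hat f$ on a fresh batch. With $T=18mL^2\lambda$, find $\nu\in\Delta^+$ such that
$$\|Q\nu-\hat f\|_1\le\sqrt\lambda,\qquad\sum_a\nu_a\|\rho_a\|_g^2\le T,\qquad\sum_a\nu_a\|e_a\|_1\le\sqrt\lambda.\tag{4}$$
4. *Round.* While $\nu$ has more than $K$ nonzero entries, do the following. Among nonzero $z$ supported on $\operatorname{supp}(\nu)$ with $\sum_az_av_a=0$, minimize
$$\Big\|\sum_az_a\rho_a\Big\|_g^2\Big/\sum_a\frac{z_a^2}{\nu_a}.$$
Scale $z$ so that $\max_a|z_a|/\nu_a=1$, and replace $\nu$ by $\nu\pm z$ with a fair random sign.
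5. *Return* $\hat\beta=\nu/\|\nu\|_1$.

Step 1 is a simple form of the change of density of Lewis (1978). Step 4 is a martingale rounding in the spirit of Bansal (2019). The procedure returns an arbitrary vertex of $\Delta^+$ if GSS needs more than $L^2$ rounds, if (4) is infeasible, or if the rounding takes more than $200p$ steps or ends at zero.

## 5. Main results

### 5.1 Correctness of GSS

**Theorem 1.** *Algorithm 1 runs in time polynomial in $N,p,n$. With probability at least $0.99$, it finishes within $L^2$ rounds, with $\dim U\le2mL^2$ and $\|g\|_1\le1+4L^2$, and*
$$\beta^\star_a\|r_a\|_g^2\le2\lambda,\qquad\beta^\star_a\|e_a\|_1^2\le\lambda/m\qquad\text{for all }a.\tag{5}$$

*Proof.* Throughout level $\tau$, every index satisfies
$$\sigma(b_a)\le2\tau.\tag{6}$$
At the first level this follows by taking $e=b_a$. At later levels it follows from the exit condition of the previous level and Lemma 1.

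*The cost of growing.* Within a round, the potential $\operatorname{avg}\sigma(b_a)$ lies in $[0,2\tau]$. Move (G1) increases $\|g\|_1$ by $g(x)$. Reusing the old minimizers shows that it lowers the potential by at least
$$\tfrac12g(x)\operatorname{avg}h_a(x)^2>\tfrac12\tau g(x).$$
After move (G2), we may subtract $\langle h_a,u\rangle u$ from the $r$-part of each $b_a$. This lowers the potential by more than $\tau/m$.

So a round adds at most $4$ to $\|g\|_1$ and at most $2m$ to $\dim U$. Each entry of $g$ starts at $1/N$, so the total number of moves is polynomial.

*Accuracy of the tests.* The tests of a round are independent of its batch, and $|Z_a|\le B^2=m\tau$. Apply (2) with $t=5L$ to all of the at most $pL^2$ tests. The total failure probability is at most $3e^{-5L}pL^2\le0.01$. Outside that event, every test with $\overline{Z_a^2}\le4m\tau^2$ satisfies
$$|\bar Z_a-h_a^TFh_a|\le\tau\Big(\sqrt{\frac{40mL}{n_0}}+\frac{30mL}{n_0}+m\delta\Big)\le\frac{\tau\lambda}{64}\le\frac{\tau^2}{64}.\tag{7}$$
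We assume (7) from now on.

*The bounds $c_a\ge\beta^\star_a$ stay valid.* Suppose that $c_a$ is about to be divided by $4$. By (7), $h_a^TFh_a<\tau^2/16$. By (3) and Lemma 1,
$$h_a^TFh_a\ge\frac{\beta^\star_a}{c_a}\langle h_a,b_a\rangle^2\ge\frac{\beta^\star_a}{c_a}\cdot\frac{\tau^2}4.$$
Hence $\beta^\star_a<c_a/4$.

*Each round halves the active set.* Consider the moment when neither move applies. For $i\in\mathcal S^\star$, take a minimizer $b_i=u+r+e$. By (6), $\|r\|_g\le\sqrt{2\tau}$ and $\|e\|_1\le\sqrt{\tau/m}$. The tests annihilate $u$. We bound the contribution of $r$ by the failure of (G2), and that of $e$ by the failure of (G1) and Minkowski's inequality:
$$\big(\operatorname{avg}\langle h_a,b_i\rangle^2\big)^{1/2}\le\sqrt{\tau/m}\,\|r\|_g+\sqrt\tau\,\|e\|_1\le(1+\sqrt2)\frac\tau{\sqrt m}.$$
Since $\beta^\star_i\le c_i$ and $|\mathcal S^\star|\le k$,
$$\operatorname{avg}h_a^TFh_a\le\sum_{i\in\mathcal S^\star}\operatorname{avg}\langle h_a,b_i\rangle^2\le\frac{6k\tau^2}m=\frac{\tau^2}{256}.$$
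So at most a quarter of $\mathcal A$ has $h_a^TFh_a>\tau^2/64$.

For every pair $(x,x')$ we also have $\operatorname{avg}h_a(x)^2h_a(x')^2\le B^2\tau=m\tau^2$. So at most a quarter of $\mathcal A$ has $\overline{Z_a^2}>4m\tau^2$.

Every other index of $\mathcal A$ has $\bar Z_a\le\tau^2/32$ by (7). Either $\sigma(b_a)\le\tau$ already, or $b_a$ is halved, after which $\sigma(b_a)\le\tau$ by (6) and Lemma 1. Inactive indices stay inactive during a level. Thus at least half of $\mathcal A$ leaves in each round.

*Conclusion.* A level takes at most $1+\log_2p\le L$ rounds, and there are at most $1+\log_2(m/\lambda)\le L$ levels. At the end of the last level, $\sigma(b_a)\le\tau<2\lambda$ for all $a$. Therefore $c_a\|r_a\|_g^2\le2\lambda$ and $c_a\|e_a\|_1^2\le\tau^2/(4B^2)\le\lambda/m$. Together with $\beta^\star_a\le c_a$, this gives (5). ∎

### 5.2 Correctness of SFR

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every dictionary and every $k\le K<2k$, Algorithms 1 and 2 run in time polynomial in $N,p,n$ and return $\hat\beta\in\Sigma_K\cap\Delta^+$. With probability at least $0.9$,*
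$$\|f_{\hat\beta}-f\|_1\le CL^4\sqrt{\frac k{K-k+1}}\ \Big(\sqrt{\frac kn}+k\delta\Big)^{1/2}.$$

*Proof.* Assume the conclusions of Theorem 1 and Lemma 2.

*Flattening.* We have
$$g(x)|\Phi(x)|=\max_{0\ne u\in U}\frac{|u(x)|}{\|u\|_g},\qquad\sum_xg(x)|\Phi(x)|^2=D.$$
The first quantity does not decrease when $g$ grows. So any $x$ that has ever been doubled keeps $|\Phi(x)|^2>D/4$. By the second identity, these points always have total $g$-mass at most $4$.

Hence Step 1 stops after polynomially many moves, with $\|g\|_1\le5+4L^2$. The bounds (5) still hold. Moreover, $\|\Pi e\|_g\le\sqrt D\,\|e\|_1$ for every vector $e$.

*Rank reduction.* The matrix $\Gamma=\sum_a\beta^\star_a(\Pi q_a)(\Pi q_a)^T$ has rank at most $k$, and it is the mean of $\Phi(X)\Phi(X')^T$ under $F$. Since $|\Phi|^2\le D$,
$$\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_F^2\le D^2/n_0,\qquad\|\mathbb E\hat\Gamma-\Gamma\|_*\le D\delta.$$
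Let $P_V$ be the projector onto $V$. Let $P_\star$ be an orthogonal projector of the same rank whose range contains that of $\Gamma$. The choice of $V$ gives $\operatorname{tr}(P_V\hat\Gamma)\ge\operatorname{tr}(P_\star\hat\Gamma)$. The matrix $P_\star-P_V$ has Frobenius norm at most $\sqrt{2k}$ and operator norm at most $1$. So, with probability at least $0.99$,
$$\sum_a\beta^\star_a\|\Pi q_a-v_a\|_g^2=\operatorname{tr}\big((P_\star-P_V)\Gamma\big)\le\operatorname{tr}\big((P_\star-P_V)(\Gamma-\hat\Gamma)\big)\le D\Big(10\sqrt{\frac{2k}{n_0}}+\delta\Big)\le D\lambda.$$

*Feasibility.* Because $u_a\in U$, we can write $\rho_a=(\Pi q_a-v_a)+(I-\Pi)r_a-\Pi e_a$. By (5),
$$\sum_a\beta^\star_a\|\rho_a\|_g^2\le3\Big(D\lambda+2k\lambda+\frac{Dk\lambda}m\Big)\le T,\qquad\sum_a\beta^\star_a\|e_a\|_1\le\sqrt{\frac\lambda m}\sum_a\sqrt{\beta^\star_a}\le\sqrt\lambda.$$
Thus $\beta^\star$ satisfies (4). The linear program therefore finds some $\nu^0$, and $\|Q\nu^0-f\|_1\le2\sqrt\lambda$.

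*Rounding.* We first ignore the limit on the number of steps. The iterates form a nonnegative martingale, and $\sum_a\nu_av_a$ stays constant. Each step removes an index with probability at least $1/2$. So the expected number of steps is at most $2p$, and the limit is exceeded with probability at most $0.01$.

The maximal inequality for nonnegative martingales shows that, except with probability $0.03$, all iterates satisfy
$$\|\nu\|_1\le100,\qquad\sum_a\nu_a\|\rho_a\|_g^2\le100T,\qquad\sum_a\nu_a\|e_a\|_1\le100\sqrt\lambda.\tag{8}$$
For the analysis, stop the process as soon as (8) fails, and let $\nu'$ be its last iterate.

In the variables $z_a/\sqrt{\nu_a}$, the quadratic form $\|\sum_az_a\rho_a\|_g^2$ has trace $\sum_a\nu_a\|\rho_a\|_g^2$. The constraint $\sum_az_av_a=0$ leaves a subspace of dimension at least $K-k+1$. Hence every step satisfies
$$\Big\|\sum_az_a\rho_a\Big\|_g^2\le\frac{100T}{K-k+1}\sum_a\frac{z_a^2}{\nu_a}.\tag{9}$$

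We control the sum on the right with $H(\nu)=\sum_a\nu_a\ln\nu_a$. For $|s|\le1$ we have $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$. So a step raises $H$ by at least $\frac12\sum_az_a^2/\nu_a$ in conditional expectation. Initially $H\ge-\ln p$. A step at most doubles $\|\nu\|_1$, so $H\le200\ln200$ throughout. The expected total of $\sum_az_a^2/\nu_a$ over all steps is therefore $O(L)$.

Martingale increments are orthogonal. By (9) and Markov's inequality, except with probability $0.01$,
$$\Big\|\sum_a(\nu'_a-\nu^0_a)\rho_a\Big\|_g^2=O\Big(\frac{TL}{K-k+1}\Big).$$

*The final error.* The failure probabilities add up to $0.08$. Outside those events, $\nu'$ is the output of Step 4, and $Q(\nu'-\nu^0)=\sum_a(\nu'_a-\nu^0_a)(\rho_a+e_a)$. By (1), (4) and (8),
$$\|Q\nu'-f\|_1\le103\sqrt\lambda+O\Big(\sqrt{\frac{\|g\|_1TL}{K-k+1}}\Big)=O\Big(L^{5/2}\sqrt{\frac{k\lambda}{K-k+1}}\Big).$$
Since $\big|\|\nu'\|_1-1\big|\le\|Q\nu'-f\|_1$, normalizing at most doubles the error. Substituting $\lambda=O(L^{3/2}\xi)$ completes the proof. ∎

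For $\delta=0$ and $K=\lfloor(1+\gamma)k\rfloor$ with $0<\gamma<1$, Theorem 2 gives error $\varepsilon$ from $\tilde O(k/(\gamma^2\varepsilon^4))$ pairs. For exact sparsity we have the following.

**Corollary 1.** *In polynomial time, with probability at least $0.9$, one can find $\hat\beta\in\Sigma_k\cap\Delta^+$ with*
$$\|f_{\hat\beta}-f\|_1=O\big(L^4\min\{\sqrt{k\xi},\ \xi^{1/3}\}\big).$$
*In particular, $\tilde O(\min\{k^3/\varepsilon^4,\ k/\varepsilon^6\})$ pairs suffice for Problem 2.*

*Proof.* The first bound is the case $K=k$. For the second, we may assume $\gamma=\xi^{1/3}<1$. Taking $K=k+\lfloor\gamma k\rfloor$ gives error $O(L^4\sqrt{\xi/\gamma})=O(L^4\xi^{1/3})$. Now apply GSSP, which here keeps the $k$ largest weights and spreads the discarded mass evenly over them. The discarded mass is at most $(K-k)/K\le\gamma$, so the error grows by at most $2\gamma$. ∎

### 5.3 General sample spaces

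The error bounds do not involve $N$. This lets us pass to any sample space through a random finite alphabet.

**Proposition 5.1.** *Let $\delta=0$, and let the $q_a$ be densities on an arbitrary space that can be sampled and evaluated. Then the guarantees of Theorem 2 and Corollary 1 are attained with probability at least $0.8$, using $\operatorname{poly}(p,n)$ operations, draws and evaluations.*

*Proof.* Let $\bar q=\frac1p\sum_aq_a$ and $\psi_a=q_a/\bar q\in[0,p]$. Place the $2n$ observed points at uniformly random distinct positions $j_1,\dots,j_{2n}$ of a list $Y_1,\dots,Y_N$. Fill the other positions with independent draws from $\bar q$. Run the finite algorithm on the observed positions, with the dictionary
$$\tilde q_a(j)=\psi_a(Y_j)\Big/\sum_i\psi_a(Y_i).$$

Compare this with an *ideal* experiment, in which the whole list is drawn from $\bar q$ and pairs of positions are drawn from $\sum_a\beta^\star_a\tilde q_a\otimes\tilde q_a$. The finite guarantees apply to the ideal experiment.

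Put $\eta=1/(200n)$, and let $E$ be the event that
$$\Big|\frac1N\sum_j\Big|\sum_a\beta_a\psi_a(Y_j)\Big|-\|f_\beta\|_1\Big|\le\eta\qquad\text{whenever }\|\beta\|_1\le2.$$
By Hoeffding's inequality and a net of size $O(p/\eta)^p$, the event $E$ has ideal probability at least $0.99$ for some $N=\operatorname{poly}(p,n)$. On $E$, each sum $\sum_i\psi_a(Y_i)$ lies within $\eta N$ of $N$. It follows that distances between mixtures in the two dictionaries differ by at most $3\eta$, which the error bounds absorb. It also follows that the ideal positions are distinct except with probability $O(n^2p/N)\le0.01$.

Condition on the hidden components $a_1,\dots,a_{2n}$ of the points. With respect to $\bar q^{\otimes N}$ and counting measure, the real and ideal densities at distinct positions are
$$\frac{\prod_t\psi_{a_t}(Y_{j_t})}{N(N-1)\cdots(N-2n+1)}\qquad\text{and}\qquad\prod_t\frac{\psi_{a_t}(Y_{j_t})}{\sum_i\psi_{a_t}(Y_i)}.$$
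On $E$, the first is at least $(1-\eta)^{2n}\ge0.99$ times the second. So the real experiment succeeds with probability at least $0.99\,(0.9-0.02)>0.8$. ∎

### 5.4 Optimality

Fix constants $\Lambda\ge1$ and $\zeta,\alpha>0$, and a group size $t\ge1$. An *efficient learner* receives a rational matrix $Q$, the numbers $k$ and $\varepsilon$, and groups of $t$ points that share a component. It runs in randomized time polynomial in $1/\varepsilon$ and the size of $Q$. With probability at least $2/3$, it returns $\hat\beta\in\Sigma_{\Lambda k}\cap\Delta^+$ with $\|f_{\hat\beta}-f\|_1\le\varepsilon$.

**Theorem 3.**

1. *Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient learner for $t=1$, and for $t\ge2$ none uses only $(Np)^\Lambda\varepsilon^{-4+\zeta}$ groups.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner for $t=2$ tolerates misspecification $\delta=(Np)^{-\Lambda}\varepsilon^{2-\zeta}$.*
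3. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner uses only $(k/\varepsilon^4)^{1-\zeta}\log^\Lambda p$ groups, even on instances with $\varepsilon=1/\lceil k^\alpha\rceil$.*

Thus the exponents of $n$ and $\delta$ in Theorem 2 are optimal for every $K$, including $K=k$. When $K\ge(1+\gamma)k$ for a fixed $\gamma>0$, so is the rate $(k/n)^{1/4}$.

*Proof.* We use the following NP-hard gap problem (Bellare et al., 1993; see Arora et al., 1997). The input consists of nonempty sets $S_1,\dots,S_R\subseteq\{1,\dots,M\}$ and an integer $\ell$. In a yes-instance, some $\ell$ of the sets partition the universe. In a no-instance, every cover uses more than $10\Lambda\ell$ sets. To *solve* an instance is to find a cover by at most $10\Lambda\ell$ sets.

*One block.* Let $\pi$ be uniform on the universe, and let $\pi_a$ be uniform on $S_a$. Put $s=20M\varepsilon$ and
$$q_a=(1-s)\pi+s\pi_a.$$
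We always take $\varepsilon$ small enough that $ts^2M\le1$. In a yes-instance, give weight $w_a=|S_a|/M$ to each set of a fixed partition. The resulting mixture is $\pi$.

Let $F^{(t)}=\sum_aw_aq_a^{\otimes t}$ be the law of a group. For sets $a,b$ of the partition, put $d_{ab}=\mathbf 1\{a=b\}/w_a-1$. Then $\sum_xq_a(x)q_b(x)/\pi(x)=1+s^2d_{ab}$. Since $|d_{ab}|\le M$ and $\sum_{a,b}w_aw_bd_{ab}=0$,
$$\chi^2\big(F^{(t)}\,\|\,\pi^{\otimes t}\big)=\sum_{a,b}w_aw_b(1+s^2d_{ab})^t-1\le t^2M^2s^4.\tag{10}$$
For $t=1$ the divergence is zero. For $t=2$ we also have
$$\|F^{(2)}-\pi^{\otimes2}\|_1=s^2\Big\|\sum_aw_a\pi_a^{\otimes2}-\pi^{\otimes2}\Big\|_1\le2s^2.\tag{11}$$

*Many blocks.* Place $J$ yes-instances with the same $(M,R,\ell)$ on disjoint alphabets, and give each block mass $1/J$. Then $N=JM$, $p=JR$ and $k=J\ell$.

Consider a successful output. Let $\mu_j$ be its mass on block $j$ and $\varepsilon_j$ its error there, so that $|\mu_j-1/J|\le\varepsilon_j$. If its support leaves an element of block $j$ uncovered, then
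$$M\varepsilon_j\ge1/J-(1-s)\mu_j\ge s/J-\varepsilon_j,$$
so $\varepsilon_j\ge10\varepsilon/J$. This happens for at most $J/10$ blocks. Also, at most $J/10$ blocks use more than $10\Lambda\ell$ sets. Hence a successful output solves at least $4J/5$ blocks.

Now replace the law of the groups inside one block by $\pi^{\otimes t}$. By (10) and Pinsker's inequality, the law of $n$ groups changes in total variation by at most
$$\sqrt{nt^2M^2s^4/(2J)}=O\Big(\sqrt{nM^6\varepsilon^4/J}\Big).\tag{12}$$

*Parts 1 and 2.* Take $J=1$, and let $1/\varepsilon$ be a sufficiently large power of $MR$. Run the learner on independent uniform points, within its time bound. In part 1, these data are within total variation $1/6$ of valid data by (12), and they are exactly valid if $t=1$. In part 2, they are valid by (11). So a yes-instance is solved with probability at least $1/2$, while a no-instance is never solved. This gives $\mathrm{NP}=\mathrm{RP}$.

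*Part 3.* Let $J$ be a sufficiently large power of $MR$, and let $\varepsilon=1/\lceil k^\alpha\rceil$. Since $\ell\le M$, we have $nM^6\varepsilon^4/J\le M^7k^{-\zeta}\log^\Lambda p$. So (12) is at most $1/30$.

We conclude with a halving argument like that of Ko (1983). Let $\mathcal Y$ be any nonempty set of yes-instances with parameters $(M,R,\ell)$. Draw the $J$ blocks independently and uniformly from $\mathcal Y$, draw a uniform position $j$, and make the replacement in block $j$. Block $j$ is then solved with probability at least $\frac23\cdot\frac45-\frac1{30}=\frac12$.

After the replacement, the instance in block $j$ is independent of the tuple formed by $j$, the other instances, the data and the learner's coins. So some fixed value of this tuple solves at least half of $\mathcal Y$. The tuple has polynomial length.

Start with all yes-instances, of which there are at most $2^{MR}$, and repeat on those not yet solved. At most $MR+1$ tuples solve them all. There are polynomially many triples $(M,R,\ell)$ for each input length. The tuples therefore form polynomial advice for the gap problem, and $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

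## 6. Application: Kernel density learning

**Problem:** Let $q_a=\mathcal N(\theta_a,I)$ for given centers $\theta_1,\dots,\theta_p\in\mathbb R^d$. This is the type of dictionary used in the measure learning experiment of Kyrillidis et al. (2013). The centers may be arbitrarily close to each other.

Known learners that need no list of centers return many more than $k$ components (Diakonikolas & Kane, 2020), return a density that need not be such a mixture (Tuan & Hiep, 2026), or take polynomial time only for fixed $k$ (He & Cheng, 2026). Given a list, we can meet the cardinality constraint exactly, from ordinary samples.

**Theorem 4.** *For any centers, Problem 1 can be solved with probability at least $0.8$, from $\operatorname{poly}(k,\log p,1/\varepsilon)$ samples and in time $\operatorname{poly}(p,d,1/\varepsilon)$.*

The proof splits each sample into a pair, which doubles the variance. The next lemma undoes the doubling, with no dependence on the dimension or the centers.

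**Lemma 3.** *Let $\mu=\sum_{j=1}^sw_j\delta_{\theta_j}$ be a signed measure with $|w_j|\le1$. If $\|\mu*\mathcal N(0,2I)\|_1\le\eta\le1$, then $\|\mu*\mathcal N(0,I)\|_1\le s^2\eta^{1/9}$.*

*Proof.* Fix $i$ and let $W\sim\mathcal N(0,I)$. For complex $z$, define
$$G_i(z)=\sum_jw_j\exp\big(z\langle W,\theta_j-\theta_i\rangle-z^2|\theta_j-\theta_i|^2/2\big),\qquad M_i(z)=\mathbb E|G_i(z)|^{1/2}.$$
The function $M_i$ is continuous. It is an average of log-subharmonic functions, so $\log M_i$ is subharmonic.

For real $z>0$, the substitution $x=\theta_i+W/z$ gives $\mathbb E|G_i(z)|=\|\mu*\mathcal N(0,z^{-2}I)\|_1$. Further convolution does not increase the $L^1$ norm, so $M_i\le\sqrt\eta$ on $[0,1/\sqrt2]$.

On the sector $|\arg z|\le\pi/6$,
$$M_i(z)\le\sum_j\exp\Big(\big(2(\operatorname{Im}z)^2-(\operatorname{Re}z)^2\big)\,|\theta_j-\theta_i|^2/8\Big)\le s.$$

Remove the segment $[0,1/\sqrt2]$ from the open sector. The map $z\mapsto\sqrt{z^6-1/8}$ sends what remains conformally onto the right half-plane. The segment corresponds to the part of the imaginary axis within distance $1/\sqrt8$ of the origin, and the point $1$ goes to $\sqrt{7/8}$. So the harmonic measure of the segment, seen from $1$, is
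$$\omega=\frac2\pi\arctan\frac1{\sqrt7}>\frac29.$$
The two-constants theorem (Ransford, 1995) gives $M_i(1)\le s^{1-\omega}\eta^{\omega/2}\le s\eta^{1/9}$.

Finally, let $\varphi_j$ be the density of $\mathcal N(\theta_j,I)$. Then
$$\|\mu*\mathcal N(0,I)\|_1=\sum_i\int\varphi_i\,\frac{|\sum_jw_j\varphi_j|}{\sum_j\varphi_j}\le\sum_i\mathbb E\min\{1,|G_i(1)|\}\le\sum_iM_i(1)\le s^2\eta^{1/9}.\qquad∎$$

*Proof of Theorem 4.* For each sample $X$, draw $W\sim\mathcal N(0,I)$ and form $(X+W,X-W)$, as in data fission (Leiner et al., 2021). Given the component $a$, the two entries are independent with law $\mathcal N(\theta_a,2I)$. Apply Corollary 1 and Proposition 5.1 to this wider dictionary, with target error $(\varepsilon/(4k^2))^9$. Then apply Lemma 3 to $\sum_a(\hat\beta_a-\beta^\star_a)\delta_{\theta_a}$, which has at most $2k$ atoms. ∎

## 7. Application: Mixtures with unknown widths

**Problem:** Let $f$ be a mixture of $k$ Gaussians on the line, with arbitrary unknown means and variances. From single samples, Liu, Li and Moitra (2022) fit $f$ with $k$ times a polylogarithmic number of components. They conjecture that fitting with $k$ components is computationally hard. With pairs it is not.

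**Corollary 2.** *From $\operatorname{poly}(k/\varepsilon)$ pairs and in time $\operatorname{poly}(k/\varepsilon)$, one can find a mixture of at most $k$ Gaussians within $\ell_1$ distance $\varepsilon$ of $f$, with probability at least $3/4$.*

*Proof.* Let $n\ge1/\varepsilon$ and $\eta=c/n$, for a small constant $c$. Draw $O(k\eta^{-2}\log2k)$ points $x_i$ from $f$, and use the dictionary $\{\mathcal N(x_i,(x_j-x_i)^2):i\ne j\}$.

Consider a component with mean $\theta$, standard deviation $v$ and weight at least $\eta/k$. With probability at least $0.99$, every such component has sample points within $\eta v$ of both $\theta$ and $\theta+v$. It is then within $O(\eta)$ of a dictionary element. The other components have total weight at most $\eta$.

So the law of a pair is within $O(\eta)$ of the pair law of a $k$-sparse mixture over the dictionary. For small $c$, the laws of $n$ fresh pairs then differ by at most $0.01$ in total variation. Since $\log p=O(\log kn)$, Corollary 1 and Proposition 5.1 give error $\varepsilon/2+O(\eta)\le\varepsilon$ for some $n=\operatorname{poly}(k/\varepsilon)$. ∎

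## 8. Conclusions

A second draw from each hidden component makes sparse fitting on the simplex tractable for every dictionary. The price of polynomial time is the rate $(k/n)^{1/4}$ in place of $(k/n)^{1/2}$, and larger groups of fixed size do not lower it.

The guarantee concerns the law of a single point. It does not recover $\beta^\star$, which need not be identifiable. Applying it to the dictionary $q_a^{\otimes t}$ fits the law of $t$ points from groups of $2t$.

One gap remains. With exactly $k$ components, our bounds have the optimal exponent in $k$ or in $\varepsilon$, but not in both at once. They exceed $k/\varepsilon^4$ by a factor $\min\{k^2,\varepsilon^{-2}\}$, up to logarithms, and we do not know whether any of this factor is necessary.
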